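# STRONG ERGODICITY OF FINITE NONSTATIONARY MARKOV CHAINS BEYOND BOUNDED VARIATION: AN APPLICATION TO PERTURBED ANNEALING METHODS

Claude

*Autonomous unpublished manuscript*

A weakly ergodic finite Markov chain is known to be strongly ergodic if the steady-state distributions of its transition matrices have bounded variation. We show that it suffices for every difference between the steady-state probabilities of two sets of states to be *asymptotically equivalent* to a sequence of bounded variation. If the diagonal entries stay away from zero, only the individual steady-state probabilities need this property. Unless the steady-state distributions converge to a unit vector, both conditions are exact: when one fails, some weakly ergodic chain of the corresponding type, with the same steady-state distributions, is not strongly ergodic. Both conditions tolerate arbitrary vanishing relative errors in the transition probabilities, provided the perturbed chain is weakly ergodic. We apply the results to simulated annealing.

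*Subject classification:* nonstationary Markov chains, ergodicity, perturbation, simulated annealing.

---

The transition probabilities of a time-dependent Markov model are seldom given by exact formulas. They may be estimated, rounded, or adjusted while an algorithm runs, and often only their leading terms are known. The standard test for convergence in distribution is poorly suited to this situation. It adds up the changes in the steady-state distribution from one period to the next, and this sum may diverge because of errors that tend to zero. This paper examines how much of that test is needed.

Let $\{P(n)\}_{n=1}^\infty$ be stochastic matrices on $E=\{1,\dots,N\}$, and put $P^{(m,n)}=P(m)\cdots P(n)$.

The chain is *weakly ergodic* if $P^{(m,n)}_{ij}-P^{(m,n)}_{lj}\to0$ as $n\to\infty$, for all $m,i,l,j$.

It is *strongly ergodic* if there is a probability vector $\pi^*$ with $P^{(m,n)}_{ij}\to\pi^*_j$ for all $m,i,j$.

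Let $\pi(n)$ be a steady-state distribution of $P(n)$. By a theorem of Madsen and Isaacson (1973), weak ergodicity implies strong ergodicity when

$$\sum_{n=1}^\infty|\pi(n+1)-\pi(n)|<\infty. \tag{1}$$

The main theorem of Anily and Federgruen (1987) establishes (1) when $P(n)=\bar P(c_n)$, with $c_n\downarrow0$ and $\bar P(\cdot)$ a suitably regular matrix function.

We strengthen their theorem in two ways. First, the entries of a weakly ergodic chain need only satisfy $P(n)_{ij}=(1+o(1))\bar P(c_n)_{ij}$. No rate, smoothness or monotonicity is required of the errors, and no aperiodicity is assumed. Second, we replace (1) by a weaker condition. Among sequences $\{\pi(n)\}$ that do not converge to a unit vector, it identifies exactly those for which weak ergodicity always implies strong ergodicity. For a unit vector limit we obtain a still weaker sufficient condition, but no characterization.

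Section 1 collects known facts and introduces the sequences we need. Section 2 proves the main result and its converse. Section 3 treats annealing methods with varying generation probabilities and irregular cooling.

The theory goes back to Dobrushin (1956) and Hajnal (1958); see Isaacson and Madsen (1976, Chapter V). The closest later work concerns entries that are, up to constant factors, powers of one small parameter. For such chains Tsitsiklis (1989) obtains order-of-magnitude estimates and characterizes the convergent cooling schedules, and Niemiro and Pokarowski (1995) describe the tail events. In that setting our statement on unit vector limits overlaps with Tsitsiklis's results. Benaïm, Bravo and Faure (2026) study occupation measures for power-type entries whose relative errors are Lipschitz in the parameter. Saloff-Coste and Zúñiga (2010) ask when a perturbed chain stays within constant factors of a reference distribution, and our Lemma 4 is a one-sided estimate of this kind. Moumeni (2024) bounds the speed of weak ergodicity for nondecreasing invariant measures. We know of no earlier exact replacement for (1).

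Several of our tools are borrowed. The level sets in Section 2 are a form of the evolving sets of Morris and Peres (2005). Bounding a distribution by a concave function of the measure of a set is due to Lovász and Simonovits (1990). Hendrickx and Tsitsiklis (2013) use geometric weights along a ranking for cut-balanced consensus systems. Lemma 3 is a multiplicative version of a property of truncated variation (Łochowski 2013). Our counterexamples work like the stochastic pumps of statistical physics (Rahav, Horowitz and Jarzynski 2008).

## 1. Preliminaries

For a row vector $x$, a matrix $P$ and a set $S\subset E$, write $|x|=\sum_j|x_j|$, $x_S=\sum_{j\in S}x_j$ and $P_{iS}=\sum_{j\in S}P_{ij}$. A *subchain* is a closed communicating class. A *steady-state distribution* of $P$ is any probability vector $\pi$ with $\pi P=\pi$. A chain is *lazy* if $\liminf_nP(n)_{ii}>0$ for all $i$. A sequence $x$ has *bounded variation* (is BV) if $\sum_n|x(n+1)-x(n)|<\infty$. The ergodic coefficient of $P$ is $\alpha(P)=\min_{i,l}\sum_j\min(P_{ij},P_{lj})$.

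**Lemma 1.** (a) (Isaacson and Madsen, Theorem V.3.2.) *If $\sum_n\alpha(P(n))=\infty$, the chain is weakly ergodic.*

(b) (Tree formula; see Anantharam and Tsoucas 1989.) *If $P$ has a single subchain, its steady-state probability $\pi_j$ is proportional to the sum, over all spanning trees directed toward $j$, of the product of the entries of $P$ along the arcs of the tree.*

Anily and Federgruen consider two kinds of function classes on $(0,1]$, both closed under negation, addition and multiplication. A *CAM class* is also closed under differentiation, and its members are $C^1$ and change sign finitely often. In an *RCBV class*, all members and all bounded quotients of members have bounded variation. Call a family $\bar P(c)$, $0<c\le1$, of stochastic matrices *admissible* if its entries lie in one such class and its subchains are the same for all small $c$.

**Lemma 2** (Anily and Federgruen, Theorem 2 and its proof). *Let $\bar P(\cdot)$ be admissible and $c_n\downarrow0$. If $\bar P(c)$ has a single subchain for small $c$, its steady-state distribution $\bar\pi(c)$ has bounded variation near $c=0$. If $\{\bar P(c_n)\}$ is weakly ergodic, it is strongly ergodic with limit $\lim_{c\downarrow0}\bar\pi(c)$.*

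Small errors can take a chain outside the scope of this result.

**Example 1.** For $n\ge3$, let $\theta_n=(-1)^n/\log n$ and

$$P(n)=\begin{bmatrix}1-\frac{1+\theta_n}{2n}&0&\frac{1+\theta_n}{2n}\\[2pt]0&1-\frac1{2n}&\frac1{2n}\\[2pt]\frac12&\frac12&0\end{bmatrix}.$$

The chain is weakly ergodic, since $\alpha(P(n))\ge(1-|\theta_n|)/(2n)$. The vector $\pi(n)$ is proportional to $((1+\theta_n)^{-1},1,n^{-1})$. Hence $|\pi(n+1)-\pi(n)|$ is of order $1/\log n$, and (1) fails. The limit matrix has two subchains. Corollary 1 below shows that the chain is nevertheless strongly ergodic, with limit $(\frac12,\frac12,0)$.

**Definition 1.** Two real sequences $x$ and $y$ *agree within* $R>1$ if, for all large $n$, $x(n)=\theta(n)y(n)$ with $1/R\le\theta(n)\le R$. We write $x\sim y$ if they agree within every $R>1$, and $x\asymp y$ if they agree within some $R$. The sequence $x$ is *almost of bounded variation* (ABV) if $x\sim y$ for some BV sequence $y$.

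Every ABV sequence converges, and every sequence with a nonzero limit is ABV. For sequences tending to zero there is a direct test. Given $r>1$, let

$$V_r(x)=\sup\sum_{k=1}^l\,[x(a_k)-r\,x(b_k)],$$

where the supremum is over $l\ge0$ and $a_1<b_1<\dots<a_l<b_l$. Only declines by a factor larger than $r$ contribute.

**Lemma 3.** *A nonnegative sequence $x$ tending to zero is ABV if and only if $V_r(x)<\infty$ for every $r>1$.*

**Proof.** Suppose $x\sim y$ with $y$ BV. For large $a$ and $b$ we have $x(a)-rx(b)\le\sqrt r\,[y(a)-y(b)]$, so $V_r(x)<\infty$.

Conversely, fix $r$. Put $y(1)=x(1)$, and let $y(n)$ be the point of $[x(n),rx(n)]$ nearest to $y(n-1)$. If $y$ rises at time $n$, then $y(n)=x(n)$. If it falls, then $y(n)=rx(n)$. Over any finite horizon, group the falls into maximal runs not interrupted by a rise. A run ending at time $b$ lowers $y$ by $x(a)-rx(b)$, where $a$ is the time of the last preceding rise ($a=1$ if there is none). The total fall is thus at most $V_r(x)$. Since $y$ is bounded, it is BV.

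Let $y_k$ be this sequence for $r=1+2^{-k}$. Choose $n_1<n_2<\cdots$ so that the variation of $y_k$ from $n_k$ onward is at most $2^{-k}$. Put $z(n)=y_k(n)$ for $n_k\le n<n_{k+1}$. The switch at $n_{k+1}$ adds at most $2^{-k}\sup x$ to the variation. Hence $z$ is BV and $x\sim z$. ∎

## 2. Weak and Strong Ergodicity: Sufficient and Necessary Conditions

Under (1), one adds up the errors made in the individual periods. In our setting those errors need not be summable. We shall instead construct upper bounds on the probabilities of all sets of states which, taken together, are preserved by each transition.

Given a stochastic matrix $P$ and a set $S\subset E$, let $S_t=\{i:P_{iS}>t\}$ for $0\le t<1$. For every row vector $x$,

$$(xP)_S=\int_0^1x_{S_t}\,dt. \tag{2}$$

A *set function* $u$ assigns a number $u_S\ge0$ to each $S\subset E$, with $u_\emptyset=0$. Nonnegative vectors are regarded as additive set functions.

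**Definition 2.** Let $K\ge1$. A set function $u$ is *$K$-balanced for $P$* if $G\le KL$ for every $S\subset E$, where

$$G=\int_0^1(u_{S_t}-u_S)^+\,dt,\qquad L=\int_0^1(u_S-u_{S_t})^+\,dt.$$

If $u$ is a vector, (2) gives $G-L=(uP)_S-u_S$. Steady-state distributions are therefore 1-balanced. The next lemma shows that the effect of an imbalance does not accumulate over time.

**Lemma 4.** *Let $\{P(n)\}$ be weakly ergodic and $\pi^*$ a probability vector. Let $u(n)$ be set functions such that each sequence $u(n)_S$ is BV with limit $\pi_S^*$. If $u(n)$ is $K$-balanced for $P(n)$ for all large $n$, then, with $M=2^N$,*

$$\limsup_{n\to\infty}P^{(m,n)}_{ij}\le K^{M}\pi^*_j\quad\text{for all }m,i,j.$$

**Proof.** Let $\nu_n(y)$ be the number of sets $T$ with $u(n)_T>y$, and define

$$w(n)_S=\int_0^{u(n)_S}K^{\nu_n(y)}\,dy.$$

Then $u(n)_S\le w(n)_S\le K^Mu(n)_S$. The numbers $\nu_n(y)$ and $\nu_{n+1}(y)$ can differ only if $y$ lies between $u(n)_T$ and $u(n+1)_T$ for some $T$. Hence

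$$|w(n+1)_S-w(n)_S|\le\eta_n:=2K^M\sum_T|u(n+1)_T-u(n)_T|, \tag{3}$$

and $\sum_n\eta_n<\infty$.

Fix $S$ and a large $n$, and suppress the index $n$. Put $\lambda=K^{\nu(u_S)}$. For $y\ge u_S$ we have $K^{\nu(y)}\le\lambda$. For $y<u_S$ we have $K^{\nu(y)}\ge K\lambda$, because $S$ itself is counted in $\nu(y)$ but not in $\nu(u_S)$. Thus, for every $T$,

$$w_T-w_S\le\lambda(u_T-u_S)^+-K\lambda(u_S-u_T)^+.$$

Take $T=S_t$, formed with $P(n)$, and integrate. Since $G\le KL$,

$$\int_0^1w(n)_{S_t}\,dt\le w(n)_S. \tag{4}$$

Now let $l>m$ be so large that (4) holds for all $n\ge l$. Put $\mu(l-1)=\pi^*$ and $\mu(n)=\pi^*P^{(l,n)}$, and let $\gamma_l=\max_T|\pi^*_T-u(l)_T|$. We claim that

$$\mu(n-1)_S\le w(n)_S+\gamma_l+\sum_{k=l}^{n-1}\eta_k\quad\text{for all }S\text{ and all }n\ge l.$$

For $n=l$ this follows from $w\ge u$. If it holds for $n$, then (2) and (4) give the same upper bound for $\mu(n)_S$, and (3) yields the claim for $n+1$. Consequently,

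$$\limsup_{n\to\infty}\mu(n)_j\le K^M\pi_j^*+\gamma_l+\sum_{k\ge l}\eta_k.$$

Both $\mu(n)$ and row $i$ of $P^{(m,n)}$ are convex combinations of the rows of $P^{(l,n)}$. By weak ergodicity their difference tends to zero. Letting $l\to\infty$ completes the proof. ∎

We next show that small relative errors cause only a small imbalance.

**Lemma 5.** *Let $P$ and $\bar P$ be stochastic matrices, $\bar\pi$ a steady-state distribution of $\bar P$, and $R>1$.*

(a) *If $\bar P_{ij}/R\le P_{ij}\le R\bar P_{ij}$ for all $i,j$, then $\bar\pi$ is $R^2$-balanced for $P$.*

(b) *Suppose $P_{ii}\ge\delta>0$ for all $i$. If a vector $\rho\ge0$ satisfies $\bar\pi_i\bar P_{ij}/R\le\rho_iP_{ij}\le R\bar\pi_i\bar P_{ij}$ for all $i\ne j$, then $\rho$ is $(1+(R^2-1)/\delta)$-balanced for $P$.*

**Proof.** Fix $S$ and put $p_i=P_{iS}$.

(a) We have $\bar P_{iS}\ge p_i/R$ and $1-\bar P_{iS}\le R(1-p_i)$. Hence $\bar P_{iS}\ge\psi(p_i)$, where $\psi(z)=\max\{z/R,\,1-R(1-z)\}$. This function satisfies $\psi(0)=0$, $\psi(1)=1$ and $1/R\le\psi'\le R$. Therefore

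$$\bar\pi_S=\sum_i\bar\pi_i\bar P_{iS}\ge\sum_i\bar\pi_i\psi(p_i)=\int_0^1\psi'(t)\,\bar\pi_{S_t}\,dt.$$

Since $\psi'$ has integral one,

$$0\ge\int_0^1\psi'(t)(\bar\pi_{S_t}-\bar\pi_S)\,dt\ge G/R-RL.$$

(b) Let $F_{\rm in}=\sum_{i\notin S}\rho_ip_i$ and $F_{\rm out}=\sum_{i\in S}\rho_i(1-p_i)$. The corresponding flows for $\bar\pi$ and $\bar P$ are equal, so $F_{\rm in}\le R^2F_{\rm out}$. Thus

$$G-L=F_{\rm in}-F_{\rm out}\le(R^2-1)F_{\rm out}.$$

For $i\notin S$ we have $p_i\le1-\delta$, so $S_t\subset S$ whenever $t\ge1-\delta$. Hence

$$L\ge\int_{1-\delta}^1\rho_{S\setminus S_t}\,dt=\sum_{i\in S}\rho_i\min(\delta,1-p_i)\ge\delta F_{\rm out}.$$

The last two displays give the assertion. ∎

Separate approximations of the differences $\bar\pi(n)_S-\bar\pi(n)_T$ need not be mutually consistent. The following lemma makes them so, at the cost of additivity.

**Lemma 6.** *Let the probability vectors $\bar\pi(n)$ converge to $\pi^*$. Suppose each sequence $D^{ST}(n)=\bar\pi(n)_S-\bar\pi(n)_T$ agrees within $R>1$ with a BV sequence. Then there are set functions $u(n)$ such that each $u(n)_S$ is BV with limit $\pi^*_S$, and each $u(n)_S-u(n)_T$ agrees within $R$ with $D^{ST}(n)$.*

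**Proof.** Let $y^{ST}$ be a BV sequence that agrees within $R$ with $D^{ST}$. If $\pi^*_S\ne\pi^*_T$, take it to be the constant $\pi^*_S-\pi^*_T$. Then $y^{ST}-D^{ST}\to0$ in all cases. For each nonempty family $\mathcal A$ of nonempty subsets of $E$, put

$$d_n(\mathcal A)=\min_{S\in\mathcal A,\;T\notin\mathcal A}D^{ST}(n)^+,\qquad e_n(\mathcal A)=\min_{S\in\mathcal A,\;T\notin\mathcal A}y^{ST}(n)^+.$$

The sequence $e_n(\mathcal A)$ is BV, it agrees within $R$ with $d_n(\mathcal A)$, and $e_n(\mathcal A)-d_n(\mathcal A)\to0$.

The number $d_n(\mathcal A)$ is the length of the interval of those $z\ge0$ for which $\mathcal A=\{S:\bar\pi(n)_S>z\}$. Hence $\bar\pi(n)_S=\sum_{\mathcal A\ni S}d_n(\mathcal A)$. Define

$$u(n)_S=\sum_{\mathcal A\ni S}e_n(\mathcal A).$$

This sequence is BV with limit $\pi^*_S$.

Let $n$ be large and, without loss of generality, $D^{ST}(n)\ge0$. Then $d_n$, and hence $e_n$, vanishes on every family that contains $T$ but not $S$. So $D^{ST}(n)$ and $u(n)_S-u(n)_T$ are the sums of $d_n(\mathcal A)$ and of $e_n(\mathcal A)$, respectively, over the families that contain $S$ but not $T$. These sums agree within $R$. ∎

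**Theorem 1.** (Main result.) *Let $\{P(n)\}$ be weakly ergodic. Let $\{\bar P(n)\}$ be any chain on $E$, possibly the same one, with steady-state distributions $\bar\pi(n)$. Assume that either*

(i) *$P(n)_{ij}\sim\bar P(n)_{ij}$ for all $i,j$, and $\bar\pi(n)_S-\bar\pi(n)_T$ is ABV for all $S,T\subset E$; or*

(ii) *$\{P(n)\}$ is lazy, $P(n)_{ij}\sim\bar P(n)_{ij}$ for all $i\ne j$, and $\bar\pi(n)_j$ is ABV for all $j$.*

*Then $\pi^*=\lim_n\bar\pi(n)$ exists, and $\{P(n)\}$ is strongly ergodic with limit $\pi^*$.*

*If $\bar\pi(n)$ converges to a unit vector, the conclusion remains true when $\sim$ is weakened to $\asymp$, both for the entries and in the definition of ABV.*

**Proof.** The limit $\pi^*$ exists because ABV sequences converge, or by assumption in the last part. Fix $R>1$ within which all the pairs of sequences in the hypothesis agree.

Under (i), Lemma 5(a) shows that $\bar\pi(n)$ is $R^2$-balanced for $P(n)$ when $n$ is large. Take $u(n)$ from Lemma 6. Replacing $\bar\pi(n)$ by $u(n)$ changes each of $G$ and $L$ by a factor of at most $R$. Thus $u(n)$ is $K$-balanced with $K=R^4$.

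Under (ii), choose $\delta>0$ with $P(n)_{ii}\ge\delta$ for all $i$ and all large $n$. Let $u(n)_j\ge0$ be a BV sequence that agrees within $R$ with $\bar\pi(n)_j$, taken to be the constant $\pi_j^*$ if $\pi_j^*>0$. The vectors $u(n)$ converge to $\pi^*$. By Lemma 5(b), with $R^2$ in place of $R$, they are eventually $K$-balanced with $K=1+(R^4-1)/\delta$.

In both cases Lemma 4 gives $\limsup_nP^{(m,n)}_{ij}\le K^M\pi_j^*$. If $\pi^*$ is a unit vector, this proves convergence to $\pi^*$ whatever the value of $K$. Otherwise we may let $R\downarrow1$, so that $K\downarrow1$ and $\limsup_nP^{(m,n)}_{ij}\le\pi_j^*$ for all $j$. Convergence follows because $\pi^*$ and the rows of $P^{(m,n)}$ sum to one. ∎

With $\bar P=P$, case (i) contains test (1). It also extends the theorem of Anily and Federgruen as follows.

**Corollary 1.** *Let $\bar P(\cdot)$ be admissible and $c_n\downarrow0$. Let $\{P(n)\}$ be weakly ergodic, with $P(n)_{ij}\sim\bar P(c_n)_{ij}$ for all $i,j$. Then, for large $n$, $P(n)$ has a unique steady-state distribution $\pi(n)$, and*

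$$\lim_{n\to\infty}P^{(m,n)}_{ij}=\lim_{n\to\infty}\pi(n)_j=\lim_{c\downarrow0}\bar\pi(c)_j\quad\text{for all }m,i,j.$$

**Proof.** For large $n$, $P(n)$ and $\bar P(c_n)$ have the same zero entries. They therefore have the same subchains, and these do not depend on $n$. Two such subchains would contradict weak ergodicity, so there is only one. By Lemma 2, $\bar\pi(c_n)$ is BV, and Theorem 1(i) applies. Finally, Lemma 1(b) gives $\pi(n)_j\sim\bar\pi(c_n)_j$. ∎

We turn to the converse.

**Theorem 2.** *Let $\{\pi(n)\}$ be a sequence of probability vectors that does not converge to a unit vector. Consider the weakly ergodic chains with $\pi(n)P(n)=\pi(n)$ for all $n$.*

(a) *All these chains are strongly ergodic if and only if $\pi(n)_S-\pi(n)_T$ is ABV for all $S,T\subset E$.*

(b) *All the lazy ones are strongly ergodic if and only if $\pi(n)_j$ is ABV for all $j$.*

*When a condition fails, the counterexample can be chosen so that each $P(n)$ has a single subchain. In* (b), *each $P(n)$ can also be taken reversible.*

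**Proof.** Sufficiency is Theorem 1 with $\bar P=P$. For necessity, let $\Pi(n)$ be the matrix whose rows all equal $\pi(n)$, and put

$$H(n)=\Big(1-\frac1{2N}\Big)I+\frac1{2N}\Pi(n).$$

This matrix is reversible with respect to $\pi(n)$, its diagonal entries are at least $\frac12$, and $\alpha(H(n))\ge1/(2N)$. By Lemma 1(a), any chain that uses $H(n)$ for infinitely many $n$ is weakly ergodic.

If $\pi(n)$ does not converge, take $P(n)=H(n)$. The successive state distributions satisfy $\pi(n)=2N\mu(n)-(2N-1)\mu(n-1)$, so they cannot converge. From now on, assume that $\pi(n)\to\pi^*$, where $\pi^*$ is not a unit vector.

*Reduction.* It suffices to find $\kappa>0$ with the following property. For every large $m$ there are $n\ge m$ and stochastic matrices $Q(m),\dots,Q(n)$ such that $\pi(k)Q(k)=\pi(k)$ and

$$|\pi^*Q(m)\cdots Q(n)-\pi^*|>\kappa. \tag{5}$$

In case (b), these matrices must also be reversible, with diagonal entries at least $\frac12$.

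Indeed, start from any distribution. Apply the matrices $H(\cdot)$, at least once, until the time is large and the distribution is within $\kappa/4$ of $\pi^*$. Then apply $(1-\epsilon)Q(k)+\epsilon H(k)$ for $k=m,\dots,n$, where $m$ is the next period. Stochastic matrices do not increase $|\cdot|$-distances, so for small $\epsilon>0$ the resulting distribution is farther than $\kappa/2$ from $\pi^*$. Repeating the two phases gives a weakly ergodic chain whose distribution does not converge. Each of its matrices has a positive ergodic coefficient, and hence a single subchain.

Both constructions below use a nonnegative sequence $x\to0$ with $V_r(x)=\infty$ for some $r>1$. For any $m$ and $W$ there are then times $m\le a_1<b_1<\dots<a_l<b_l$ with

$$x(a_k)>r\,x(b_k)\ \text{ for all }k,\qquad\sum_kx(a_k)>W. \tag{6}$$

To find them, take a large sum in the definition of $V_r(x)$. Delete its nonpositive terms and the fewer than $m$ terms with $a_k<m$. At all times other than the $a_k$ and $b_k$ we take $Q=I$.

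*Construction for* (a). Suppose $D(n)=\pi(n)_S-\pi(n)_T$ is not ABV. Its limit must be zero. If both $D^+$ and $(-D)^+$ were ABV, then $D$ would be. Interchanging $S$ and $T$ if necessary, we may assume by Lemma 3 that $x=D^+$ has $V_r(x)=\infty$ for some $r>1$.

Remove the common elements of $S$ and $T$, so that $\pi_S^*=\pi_T^*\le\frac12$. If this value is zero, add to both sets a state $i$ with $0<\pi^*_i<1$. Neither step changes $D$, and now $s=\pi_S^*=\pi_T^*$ lies in $(0,1)$.

Let $\pi=\pi(n)$, and let $A,B$ be sets with $\pi_A,\pi_B\in(0,1)$. The *transfer from $A$ to $B$* is the following transition. The system enters $B$ with probability

$$1-\frac{(\pi_A-\pi_B)^+}{\pi_A}\ \text{ from a state in }A,\qquad\frac{(\pi_B-\pi_A)^+}{1-\pi_A}\ \text{ from a state outside }A.$$

Otherwise it enters $E\setminus B$. Within the set entered, the new state is drawn with probabilities proportional to $\pi$. Starting from $\pi$, the set $B$ receives mass $\pi_B$, so the transfer preserves $\pi$.

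Choose $0<\kappa<\min(s,1-s)$ so small that

$$\lambda=\frac{1-s-\kappa}{1-s+\kappa}-\frac{s+\kappa}{r(s-\kappa)}>0.$$

Let $m$ be so large that $\pi(n)_S$ and $\pi(n)_T$ are within $\kappa$ of $s$ for $n\ge m$, and take $W=1/\lambda$ in (6). Start from $\pi^*$. Use the transfer from $T$ to $S$ at each $a_k$, and the transfer from $S$ to $T$ at each $b_k$.

Suppose the distribution always stays within $\kappa$ of $\pi^*$. Let $q$ be the mass of $T$ just before $a_k$, and $q'$ the mass of $S$ just before $b_k$. The mass of $T$ just after $b_k$ is at least

$$q+\frac{(1-q)\,x(a_k)}{1-\pi(a_k)_T}-\frac{q'\,x(b_k)}{\pi(b_k)_S}\ \ge\ q+\lambda x(a_k).$$

By (6), the mass of $T$ increases by more than one in total, which is impossible. Hence (5) holds for some $n$.

*Construction for* (b). Suppose $x(n)=\pi(n)_j$ is not ABV. Then $\pi_j^*=0$ and $V_r(x)=\infty$ for some $r>1$. Choose distinct states $i$ and $h$ with $\pi_i^*,\pi_h^*>0$. The *exchange of $j$ with $i$* at time $n$ is the stochastic matrix with

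$$Q_{ji}=\tfrac12,\qquad Q_{ij}=\frac{x(n)}{2\pi(n)_i},$$

and all other off-diagonal entries zero. For large $n$ its diagonal entries are at least $\frac12$, and it is reversible with respect to $\pi(n)$.

Start from $\pi^*$. Exchange $j$ with $i$ at each $a_k$, and $j$ with $h$ at each $b_k$. Just before $a_k$, let the masses of $j$ and $i$ be $z_k$ and $\theta_k\pi(a_k)_i$. Just before $b_k$, let the mass of $h$ be $\theta'_k\pi(b_k)_h$. In the $k$th cycle, state $i$ loses the amount $v_k$ and state $h$ gains the amount $v_k'$, where

$$v_k=\tfrac12[\theta_kx(a_k)-z_k],\qquad v_k'=\tfrac12[z_k+v_k-\theta'_kx(b_k)].$$

Therefore

$$v_k+2v_k'=\theta_kx(a_k)-\theta'_kx(b_k). \tag{7}$$

The total loss at $i$ and the total gain at $h$ are each at most one, so the left sides of (7) sum to at most 3.

Choose $\kappa$ so small that, for all large $m$, distributions within $\kappa$ of $\pi^*$ give $\theta_k\ge r^{-1/4}$ and $\theta_k'\le r^{1/4}$. If the distribution never left this neighborhood, the right side of (7) would be at least $(r^{-1/4}-r^{-3/4})x(a_k)$. For large $W$ this contradicts (6). Hence (5) holds for some $n$. ∎

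For a unit vector limit, Theorem 1 allows a bounded factor between the steady-state probabilities and a BV sequence. This factor cannot be allowed to grow, however slowly.

**Example 2.** Let $N=3$, and let $R_n\ge1$ tend to infinity. We build a chain in stages $k=7,8,\dots$. In stage $k$, $\pi(n)$ is proportional to either $(1,k^{-1},k^{-1})$ or $(1,k^{-1},k^{-3})$.

First use the former vector and apply $H(n)$, at least once, until the state distribution $\mu$ has $\mu_1>\frac34$ and $R_n\ge k^2$ at all later times. Then alternate between exchanging 3 with 1 under the former vector and exchanging 3 with 2 under the latter. As long as $\mu_1\ge\frac12$, the right side of (7) equals

$$\frac{\mu_1}{k}-\frac{\mu_2}{k^2}\ge\frac1{2k}-\frac1{k^2}>0.$$

These terms sum to at most 3, so $\mu_1$ eventually falls below $\frac12$. At that point the next stage begins.

The chain is lazy and weakly ergodic, but not strongly ergodic. Yet $\pi(n)\to(1,0,0)$, and each component of $\pi(n)$ is within a factor $R_n$ of the corresponding component of $(k,1,1)/(k+2)$, which is monotone in time.

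We can now determine when convergence of $\pi(n)$, at an arbitrary rate, may replace (1).

**Corollary 2.** *Let $N\ge3$, and consider the weakly ergodic chains that have steady-state distributions converging to a given $\pi^*$. All of them are strongly ergodic if and only if the $2^N$ numbers $\pi^*_S$ are distinct. All the lazy ones are strongly ergodic if and only if every $\pi^*_j$ is positive.*

**Proof.** Sufficiency follows from Theorem 1, since sequences with nonzero limits are ABV.

For necessity, suppose $\pi^*_S=\pi^*_T$ and $j\in S\setminus T$. In the lazy case, take $S=\{j\}$ and $T=\emptyset$. If $\pi^*$ is a unit vector, use Example 2, adding $N-3$ states of steady-state probability zero. Otherwise let $\pi(n)=\pi^*$ for odd $n$, and $\pi(n)=(1-1/n)\pi^*+e_j/n$ for even $n$, where $e_j$ is the $j$th unit vector. Then $\pi(n)_S-\pi(n)_T$ alternates between $0$ and $1/n$. By Lemma 3 it is not ABV, and Theorem 2 applies. ∎

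## 3. Convergence of Perturbed Annealing Methods

Let $E$ be the solution set of a minimization problem with objective values $f_i$. At iteration $n$, an annealing method at solution $i$ generates $j$ with probability $g_{ij}(n)$, where $\sum_jg_{ij}(n)=1$. It accepts $j$ with probability $a_{ij}(n)$. We assume that $a_{ij}(n)=1$ if $f_j\le f_i$, and that $a_{ij}(n)\to0$ otherwise. The successive solutions $s_n$ form a chain with

$$P(n)_{ij}=g_{ij}(n)a_{ij}(n)\ \ (j\ne i),\qquad P(n)_{ii}=g_{ii}(n)+\sum_{j:f_j>f_i}g_{ij}(n)[1-a_{ij}(n)]. \tag{8}$$

Call such a method *nominal* if it has constant generation probabilities $\bar g_{ij}$ and acceptance probabilities $\bar a_{ij}(c_n)$, where $c_n\downarrow0$ and the associated matrices $\bar P(c)$ form an admissible family with a single subchain. This is the setting of Anily and Federgruen. Put $\pi^*=\lim_{c\downarrow0}\bar\pi(c)$.

**Corollary 3.** *Suppose a weakly ergodic annealing method satisfies $g_{ij}(n)\sim\bar g_{ij}$ and $a_{ij}(n)\sim\bar a_{ij}(c_n)$ for all $i,j$ and some nominal method. Then the distribution of $s_n$ converges to $\pi^*$. If $\pi^*$ is a unit vector, $\asymp$ may replace $\sim$.*

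**Proof.** The factors in square brackets in (8) tend to one for both methods. Hence the assumed relation holds between $P(n)_{ij}$ and $\bar P(c_n)_{ij}$ for all $i,j$, including $i=j$. Apply Lemma 2 and Theorem 1(i). ∎

The usual acceptance rule is

$$a_{ij}(n)=\exp\{-\beta_n(f_j-f_i)^+\},\qquad 0\le\beta_n\to\infty. \tag{9}$$

For this rule, Corollary 3 allows $\beta_n=1/c_n+o(1)$ in general, and $\beta_n=1/c_n+O(1)$ when $\pi^*$ is a unit vector.

We can also treat generation probabilities that do not converge at all. Call them *symmetric and lazy* if $g_{ij}(n)=g_{ji}(n)$ and $\liminf_ng_{ii}(n)>0$ for all $i,j$. Assume $f$ is not constant. Let $E^*$ be the set of global minima, and let $\Delta$ be the difference between the two smallest distinct objective values.

**Corollary 4.** *Consider the acceptance rule* (9).

(a) *If $e^{-\Delta\beta_n}$ is ABV, then every weakly ergodic method with symmetric and lazy generation probabilities converges in distribution to the uniform distribution on $E^*$.*

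(b) *If $e^{-\Delta\beta_n}$ is not ABV and $|E^*|\ge2$, then some weakly ergodic method with symmetric and lazy generation probabilities fails to converge in distribution.*

**Proof.** By symmetry, $P(n)$ is reversible with respect to the distribution $\pi(n)_j\propto e^{-\beta_nf_j}$. Put $x(n)=e^{-\Delta\beta_n}$ and $d_j=(f_j-\min f)/\Delta$. Then $\pi(n)_j\sim x(n)^{d_j}/|E^*|$, and each $d_j$ is either zero or at least one.

(a) If $x\sim y$ with $y$ BV, then $|y|^{d}$ is BV for every $d\ge1$. So every $\pi(n)_j$ is ABV, and Theorem 1(ii) applies.

(b) If $d_j=1$, then $\pi(n)_j$ is not ABV. Take the reversible chain constructed for Theorem 2(b), and set $g_{il}(n)=\max\{P(n)_{il},P(n)_{li}\}$ for $i\ne l$. Reversibility gives $P(n)_{il}=g_{il}(n)a_{il}(n)$. The bound $\sum_{l\ne i}g_{il}(n)\le\frac12$ holds for $I$, for $H(n)$ and for the exchanges, and hence for their mixtures. We may therefore complete each row with $g_{ii}(n)\ge\frac12$. ∎

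For instance, every schedule $\beta_n=\log n+o(1)$ falls under (a). By Lemma 3, the schedule $\beta_n=\log n+1+(-1)^n$ does so exactly when $\Delta>1$.

Two questions remain open. We have no necessary and sufficient condition on $\{\pi(n)\}$ when its limit is a unit vector, although Theorem 1 and Example 2 restrict the form such a condition could take. Also, the exponent $2^N$ in Lemma 4 is harmless in limit theorems but too large for practical error bounds, and it would be useful to know its smallest possible value.
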